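# An Exponential Lower Bound for Oracle Skipping at Large Fugacity on Barabási–Albert Graphs with m ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varloot, Bušić and Bouillard accelerate coupling from the past for random independent sets by skipping the events that leave the bounding chain unchanged. In their experiments on Barabási–Albert graphs with $m=2$ edges per new vertex, the cost levels off as the fugacity $\lambda$ grows.

We show that this behaviour cannot extend to any larger $m$. For fixed $m\ge3$, with high probability over the $n$-vertex graph, the expected number of events is $\lambda^{\Theta(n)}$ for all $\lambda$ above a constant. This holds with or without skipping, and for any fixed probability of Dyer–Greenhill swaps. The condition on $m$ is sharp: for $m=2$ the cost is at most $2^{n+o(n)}\lambda^{o(n)}$.

## 1 Introduction

The hard-core model gives each independent set $I$ of a graph a probability proportional to $\lambda^{|I|}$. Large values of the fugacity $\lambda$ favour large sets, which is the regime of interest in optimization and wireless scheduling. Exact samples can be obtained by applying coupling from the past (CFTP) [1] to Huber's bounding chain [2] for the Glauber dynamics.

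When $\lambda$ is large, most events do not move the bounding chain. Building on [3], Varloot, Bušić and Bouillard [4] introduced *oracle skipping*, which does not generate these events. On the star, they bound its forward coupling time independently of $\lambda\ge n$. On Barabási–Albert graphs with 100 vertices and $m=2$, they observe a similar insensitivity, both for oracle skipping and for the swap dynamics of Dyer and Greenhill [5].

Our main result, Theorem 2, limits how far this observation can be taken. For every fixed $m\ge3$ and swap probability, there are $\delta>0$ and $\lambda_0$ such that, with high probability, the expected number of events lies between $\lambda^{\delta n}$ and $\lambda^{2n}$ for all $\lambda\ge\lambda_0$. This covers the three samplers compared in [4], as well as skipping combined with swaps. Theorem 3 shows that the exponent of $\lambda$ is $o(n)$ for $m=2$.

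Exponential lower bounds for the underlying dynamics are known on random regular bipartite graphs [6], on Erdős–Rényi graphs of large mean degree [7], and on specially constructed instances [8]. The slowdown of bounding chains on sparse random graphs has been studied experimentally for spin glasses [9]. The closest work is that of Takabe and Hukushima [10]. For uncorrelated graphs with Barabási–Albert degrees, their cavity calculation predicts that linear programming and belief propagation stop solving vertex cover at mean degree about $5.24$, which lies between $m=2$ and $m=3$. We know of no earlier exponential lower bound for these samplers on preferential attachment graphs.

The proof has two parts. The bounding chain is not reversible, so the usual bottleneck argument does not apply. We instead show that it drifts away from coupling whenever small sets expand, using the unique-neighbour peeling familiar from expander codes [11]. We then establish the required expansion down to $m=3$. Earlier results concern edge expansion [12, 13], or vertex expansion with larger $m$ in view [14, 15].

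Section 2 defines the samplers and their cost. Section 3 proves a general lower bound. Section 4 applies it to the Barabási–Albert model and treats $m=2$, and Section 5 lists what remains open.

## 2 Coupling From the Past

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $\lambda\ge1$. We write $N(A)$ for the set of vertices with a neighbour in $A$. A *unique neighbour* of $A$ is a vertex with exactly one neighbour in $A$. "Whp" means with probability tending to 1 as $n\to\infty$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $\lambda$.

### 2.1 Bounding Chains

Three operations act on an independent set at a vertex $z$:

- a *removal* deletes $z$;
- an *addition* inserts $z$ if no neighbour of $z$ is occupied;
- a *swap* inserts $z$ if at most one neighbour is occupied, and deletes that neighbour.

Fix a swap probability $s\in[0,1]$. Each vertex carries independent Poisson clocks for these operations, with rates $1$, $(1-s)\lambda$ and $s\lambda$. Each ring is an *event*. The dynamics is reversible for the weights $\lambda^{|I|}$. Read event by event, it is the Gibbs sampler if $s=0$ and the Dyer–Greenhill sampler if $s>0$.

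The *double cover* of $G$ has two *sites* $v^-,v^+$ for each vertex $v$, with $v^-$ adjacent to $w^+$ whenever $vw\in E$. We describe an independent set $x$ of the cover by two sets $x^-,x^+\subseteq V$.

**Definition 1 (Bounding chain).** The bounding chain $(B,U)$ is the process on independent sets of the double cover that starts from $(x^-,x^+)=(\emptyset,V)$ and applies each event at $v$ to both sites of $v$. Its coupling time $T$ is the first time at which $B=U$.

The two sites of $v$ have disjoint closed neighbourhoods, so their updates commute. This is the usual crossed update for anti-monotone systems [16, 2]. For $s=0$ it is the chain of [4, Section 4.1.1], with $D=U\setminus B$.

Write $x\preceq y$ if $x^+\subseteq y^+$ and $x^-\supseteq y^-$. Every operation preserves this order. This is clear for removals. An insertion at a $+$ site only moves a state up, and it succeeds in $y$ whenever it succeeds in $x$. The case of a $-$ site is symmetric. Hence every trajectory $I$ of the dynamics satisfies $(I,I)\preceq(B,U)$, that is, $B\subseteq I\subseteq U$.

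For $P,Q\subseteq V$, the *restricted chain* $X$ runs on the subgraph induced by the $-$ sites of $P$ and the $+$ sites of $Q$. It starts from $(\emptyset,Q)$ and uses the same events.

**Property 1.** *Along any sequence of operations:*

1. *if $N(Q)\subseteq P$, then $B\cap P\subseteq X^-$ and $X^+\subseteq U$;*
2. *if $N(P)\subseteq Q$, then $X^-\subseteq B$ and $U\cap Q\subseteq X^+$.*

*Proof.* In the first case, extend $X$ by keeping the missing $-$ sites occupied and the missing $+$ sites empty. The extension is independent and starts below $(\emptyset,V)$. At retained sites it follows the unrestricted rules. At missing sites it ignores operations that could only move it up. It therefore stays below $(B,U)$. In the second case, keep the missing $+$ sites occupied and the missing $-$ sites empty, and reverse the order. ∎

### 2.2 The Cost of Skipping

An event is *active* if it changes the bounding chain. Let $\mathrm{cost}(G,\lambda)$ be the expected total number of events read, over all rounds, by CFTP. All our bounds hold both without skipping [4, Algorithm 2] and with oracle skipping [4, Algorithm 3]. The delimiters of the latter are not counted.

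We use two facts about oracle skipping [4, Properties 10 and 11].

- The word of round $j$ is distributed as the sequence of active events among $L_j$ i.i.d. events. Here $L_j$ is independent of the events, and is a sum of independent geometric variables on $\{0,1,\dots\}$ with parameters $2^{-1},\dots,2^{-j}$.
- The bounding sets of successive rounds are nested. Thus round $j+1$ is run exactly when the word of round $j$ does not couple.

**Property 2.** *There are absolute constants $c,C$ such that:*

1. *if $t\ge C$ and $\mathbf P(T\le t)\le1/8$, then $\mathrm{cost}(G,\lambda)\ge ct$;*
2. $\mathrm{cost}(G,\lambda)\le Cn\lambda\,\mathbf E[T]$.

*Proof.* Let $\tau$ be the number of events up to time $T$, so that $\mathbf E[\tau]=n(1+\lambda)\mathbf E[T]$. Without skipping, the cost is of order $\mathbf E[\tau]$ and both claims follow. Consider oracle skipping.

Put $\mu=n(1+\lambda)t$. For large $t$, Poisson concentration gives $\mathbf P(\tau\le\mu/2)\le1/4$. Choose $j$ with $\mu/32<2^j\le\mu/16$. Then $\mathbf P(L_j>\mu/2)\le1/4$ and $\mathbf P(L_j<2^{j-3})\le1/8$.

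In every state, the next event is active with probability at least $1/(n(1+\lambda))$: some removal is active if $U\neq\emptyset$, and every insertion is active otherwise. So, with probability at least $7/8$, at least $t/512$ of the first $2^{j-3}$ events are active. With probability at least $1/4$, the word of round $j$ therefore fails to couple and contains at least $t/512$ events. This proves the first claim.

By monotonicity the tail of $\tau$ is submultiplicative, so $\mathbf E[\tau^4]\le C\,\mathbf E[\tau]^4$. For $j\geq 5$, the event $\tau>L_{j-1}$ forces the last four summands of $L_{j-1}$ below $\tau$. Round $j$ is thus run with probability at most $C(\mathbf E[\tau]/2^j)^4$, a bound that is trivial for $j<5$. By Cauchy–Schwarz, the cost is at most
$$C\sum_j2^j\min\{1,(\mathbf E[\tau]/2^j)^2\}\le C\,\mathbf E[\tau].\qquad∎$$

## 3 Trapping

**Definition 2 (Trapping graphs).** A sequence of random $n$-vertex graphs is *trapping* if the following hold.

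- **(T1)** For every $\alpha>0$ there is $\eta>0$ such that whp every set of at most $\eta n$ vertices has degree sum at most $\alpha n$.
- **(T2)** For every $r$, whp the ball of radius $r$ around all but $o(n)$ vertices induces a tree.
- **(T3)** There is $\varepsilon>0$ with the following property. For every $\eta\in(0,\varepsilon)$ there is $\xi>0$ such that whp every set $A$ with $\eta n\le|A|\le\varepsilon n$ has $|N(A)|\ge|A|+\xi n$ and at least $\xi n$ unique neighbours.

The first inequality in (T3) creates a barrier that the chain must cross in order to couple. The unique neighbours create a drift away from that barrier.

### 3.1 The Barrier

Fix a trapping sequence, with $\varepsilon\le1/10$, and choose constants in this order.

1. Choose $h\le1/10$ so that (T3) holds for the lower cutoff $\varepsilon/2$ with $\xi=2h$.
2. Choose $\eta\le\varepsilon/4$ from (T1) with $\alpha=h/16$. Let $\xi$ be the constant of (T3) for this $\eta$.
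3. Put $\zeta=\min\{h,\xi/2,\varepsilon/4\}$.
4. Choose $\Delta$ so that at most $\zeta n$ vertices are within distance 2 of a vertex of degree above $\Delta$.

The last choice is possible because (T1) gives $O(n)$ edges, hence $O(n/\Delta)$ vertices of degree above $\Delta$, and we can then apply (T1) twice. Only finitely many instances of (T1)–(T3) will be used. We fix a graph satisfying them, with $n$ large.

Let $P$ be the set of vertices of degree at most $\Delta$, and let $Q=\{v\in P:N(v)\subseteq P\}$. Then $|V\setminus Q|\le\zeta n$, and Property 1(1) applies to the restricted chain $X$. In the rest of this section, states and sites are those of $X$, and distances are measured in $G[P]$.

A site is *free* if it and all its neighbours are empty. Let $\iota(x)$ be the smallest size of a maximal independent set in the graph induced by the free sites. Define the *potential* and the *height* by
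$$\Phi(x)=\begin{cases}|x|+\iota(x)&\text{if }s=0,\\ |x|&\text{if }s>0,\end{cases}\qquad H(x)=|Q|-\Phi(x).$$
For $s=0$, $\Phi(x)$ is the smallest size of a maximal independent set containing $x$. The initial height is at most 0.

If $s>0$, call every removal *costly*. If $s=0$, call a removal costly when there is a free site within distance 2 of it.

**Property 3.** *Only costly removals can decrease $\Phi$, and each does so by at most $K=2\Delta^2+2$.*

*Proof.* This is clear for $s>0$, so let $s=0$. An addition shrinks the family of maximal sets containing $x$, so it cannot decrease $\Phi$.

After a removal that is not costly, the newly free sites are not adjacent to the old ones. A maximal independent set of the new free sites meets the closed neighbourhood of each emptied site. These neighbourhoods are disjoint, so $\iota$ gains at least what $|x|$ loses.

For an arbitrary removal, take a smallest maximal set containing the new state. Put back the emptied sites and delete their at most $2\Delta$ neighbours. The result contains the old state and becomes maximal after at most $2\Delta^2$ insertions. ∎

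Define
$$\mathrm{cl}(x)=\{v\in P:\ N(v)\cap Q\subseteq N(x^-)\}\supseteq x^-.$$
Call $x$ *inside* if $|\mathrm{cl}(x)|<\varepsilon n/2$, and *outside* otherwise. The initial state is inside. Indeed, a vertex of its closure is either isolated in $G$ or within distance 2 in $G$ of a vertex of degree above $\Delta$, and (T3) allows fewer than $\eta n$ isolated vertices.

**Property 4.** *An event leading from an inside state to an outside state ends at height at least $hn$. If $X$ is inside and $H(X)<hn$, then the bounding chain has not coupled.*

*Proof.* One event changes the closure by $O(\Delta^2)$ vertices. So the closure $A$ of the new state $x$ satisfies $\varepsilon n/2\le|A|\le\varepsilon n$. The state $(A,\,Q\setminus N(x^-))$ is a maximal independent set containing $x$. Therefore
$$H(x)\ge|Q\cap N(x^-)|-|A|\ge|Q\cap N(A)|-|A|\ge(2h-\zeta)n\ge hn.$$

For the second claim, apply an addition at every vertex in turn to both chains. The height does not increase, so $X$ stays inside. It ends in a maximal state $x$, for which $|x|=\Phi(x)>|Q|-hn\ge4n/5$ and $|x^-|<n/20$. Some vertex thus lies in $x^+\setminus x^-$, and by Property 1 it lies in $U\setminus B$. Since a coupled chain stays coupled, the chain had not coupled before these additions. ∎

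### 3.2 The Drift

Put $R=\lceil2\Delta/\xi\rceil$.

**Definition 3 (Pivot).** A vertex $w\in Q$ is a *pivot* of $x$ if there are distinct $v_1,\dots,v_k\in x^-$ and distinct $w_1,\dots,w_k\in Q\setminus\{w\}$ such that
$$v_i\in N(w_i)\cap x^-\subseteq\{v_1,\dots,v_i\}\quad(1\le i\le k),\qquad\emptyset\ne N(w)\cap x^-\subseteq\{v_1,\dots,v_k\}.$$
We also require walks of length at most $2R$ in $G[P]$ from $w$ to all these vertices, of odd length for the $v_i$ and even length for the $w_i$.

Replacing $v_i^-$ by $w_i^+$ for $i=1,\dots,k$ makes room for the extra site $w^+$.

**Property 5.** *An inside state $x$ with $H(x)\ge hn/4$ and at most $hn/16$ free sites has at least $hn/8$ pivots.*

*Proof.* Start from $A=x^-$ and peel in rounds. While $|A|\ge\eta n$, at least $\xi n/2$ unique neighbours of $A$ lie in $Q$. Delete from $A$ every vertex adjacent to one of them, and give it one such neighbour as its *partner*. Each round deletes at least $\xi n/(2\Delta)$ vertices. After at most $R$ rounds we reach a set $A_*$ with $|A_*|<\eta n$, so $|N(A_*)|\le hn/16$. Partners are distinct, since a partner has no neighbour in $A$ after its round.

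Let $W$ consist of the vertices of $(Q\cap N(x^-))\setminus N(A_*)$ that are not partners. Every empty $+$ site is free or has an occupied neighbour. Hence
$$|W|\ge\Big(|Q|-|x^+|-\frac{hn}{16}\Big)-\frac{hn}{16}-|x^-|\ge H(x)-\frac{hn}8\ge\frac{hn}8.$$

For $w\in W$, collect its neighbours in $x^-$. Whenever a vertex $v$ is collected, also collect the other neighbours in $x^-$ of its partner. These were deleted in earlier rounds than $v$, so the recursion has depth at most $R$. The collected vertices, listed by round, together with their partners show that $w$ is a pivot. ∎

Let $\theta=1$ if $s=0$, and $\theta=1/\lambda$ if $s>0$.

**Property 6.** *There are constants $t_0,g,c>0$ such that the following holds for $\lambda\ge t_0$, from any state, with probability at least $1-e^{-cn}$. During a period of length $t_0/\lambda+\theta$, either $X$ visits a state that is outside or has height below $hn/4$, or the positive increments of $\Phi$ sum to at least $gn$.*

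*Proof.* Let $b$ be a constant bounding the size of a ball of radius $2R+2$ in $G[P]$. Put $\varphi=h/(32b)$ and $t_0=24/\varphi$.

While more than $\varphi n$ sites are free, $|X|$ increases at rate at least $\lambda\varphi n/2$. Over the period $t_0/\lambda\le1$, this rate integrates to $12n$. With probability $1-e^{-cn}$ the period contains at most $2n$ removals, in which case $|X|$ increases at most $6n$ times. So, with probability $1-e^{-cn}$, the number of free sites is at most $\varphi n$ at some time in this period.

Stop at the first such time. We may assume that the state is inside with height at least $hn/4$, so Property 5 applies. Discard the pivots whose ball of radius $2R+2$ contains a free site or a cycle. By (T2), at least $hn/16$ remain. Among them choose at least $hn/(16b^2)$ with disjoint balls.

For each chosen pivot $w$ we specify a pattern of rings in its ball during the next period $\theta$. Call a site of the ball *aligned* if it is a $+$ site at even distance from $w$ or a $-$ site at odd distance. The ball is a tree, so aligned and unaligned sites are never adjacent. The sites $v_i^-$, $w_i^+$ and $w^+$ are aligned.

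*Case $s>0$.* Require the only rings in the ball to be swaps at $w_1,\dots,w_k,w$, in this order. This has probability at least $e^{-2b}s^b/b!$. On aligned sites, these events replace each $v_i^-$ by $w_i^+$ and then insert $w^+$. So $\Phi$ increases.

*Case $s=0$.* Require the removals in the ball to be exactly $v_1,\dots,v_k$, in this order. After the removal at $v_i$, require the next ring in the ball to be the addition at $w_i$. Then require every addition clock in the ball to ring before its next removal, or before the end of the period if $i=k$. Since $k\le b$ and $\lambda\ge1$, this has probability bounded below in terms of $b$ alone.

No aligned $+$ site is emptied, so an aligned $-$ site within distance $2R+1$ stays blocked once it is blocked. By induction, $w_i^+$ replaces $v_i^-$ and blocks it. Finally $w^+$ is inserted. The number of occupied aligned sites within distance $2R$ thus grows by at least one.

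Each removal empties at most one unaligned site, and the additions that follow occupy that site or one of its neighbours. So the number of occupied unaligned sites within distance $2R$ is at least as large at the end as at the start.

Sites at distance $2R+1$ never change and are never free, because all removals in the ball are within distance $2R-1$. As $\iota$ is additive over components, $\Phi$ splits into a term for the sites within distance $2R$ and a term for the rest. Events within distance $2R$ change only the first term, and other events change only the second. The inner region has no free site at the start or at the end. The increments of $\Phi$ at its events therefore sum to at least one.

In both cases the patterns involve disjoint sets of clocks, so they occur independently. Chernoff's bound completes the proof. ∎

**Theorem 1.** *For a trapping sequence and a fixed $s\in[0,1]$, there are $\delta>0$ and $\lambda_0$ such that whp, for all $\lambda\ge\lambda_0$,*
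$$\mathbf P\big(T\le\lambda^{\delta n}\big)\le\lambda^{-\delta n}.$$

*Proof.* We may assume $g\le h/4$. An *epoch* consists of $\lceil\sqrt\lambda\rceil$ consecutive periods of the length in Property 6. Put $k=\lceil gn/K\rceil$. We first show that, from any state,
$$\mathbf P(\text{an epoch has at least }k\text{ costly removals})\le(C/\sqrt\lambda)^k+e^{-cn\sqrt\lambda}.\tag{1}$$

For $s>0$, the number of removals is Poisson with mean at most $Cn/\sqrt\lambda$, which gives (1).

For $s=0$, mark the costly removals and the additions that change $X$. When $f$ vertices have a free site, the former occur at rate at most $(1+\Delta^2)f$ and the latter at rate $\lambda f$. Each marked event is therefore costly with conditional probability at most $(1+\Delta^2)/\lambda$. An epoch lasts at most $4\sqrt\lambda$. Except with probability $e^{-cn\sqrt\lambda}$, it has at most $8n\sqrt\lambda$ removals, and hence at most $26n\sqrt\lambda$ marked events. A union bound over $k$-subsets of these gives (1).

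Now suppose that an epoch starts inside, at height at most $hn/2$. Call it *good* if it has fewer than $k$ costly removals and the conclusion of Property 6 holds in at least one of its periods. All periods fail with probability at most $e^{-cn\sqrt\lambda}$. So, for suitable $\delta$ and $\lambda_0$, the epoch is good with probability at least $1-\lambda^{-3\delta n}$.

In a good epoch, the increases of $H$ sum to at most $gn\le hn/4$, by Property 3. By Property 4, $X$ stays inside and the bounding chain does not couple. Moreover, either $H$ is below $hn/4$ at some time, or its decreases sum to at least $gn$. In both cases the epoch ends at height at most $hn/2$.

The initial state is inside with height at most 0, and an epoch lasts at least $1/\lambda$. A union bound over the first $\lceil\lambda^{\delta n+1}\rceil$ epochs proves the theorem. ∎

## 4 Barabási–Albert Graphs

### 4.1 The model

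The experiments of [4] grow the graph from a 5-clique. We use the standard formalization $G_m^n$ of Bollobás and Riordan [17].

Put $M=mn$ and take a uniform perfect matching of the points $1,\dots,2M$. Each pair has a left and a right endpoint. Cut the line after every $m$-th right endpoint. The $n$ resulting *blocks* are the vertices, from oldest to youngest, and the pairs are the edges. For the samplers, loops are dropped and parallel edges merged.

We use two known results.

- For fixed $d\ge m$, the proportion of blocks of length $d$ converges in probability to $2m(m+1)/(d(d+1)(d+2))$ [18].
- With vertex $v$ marked by $v/n$, the graph converges locally in probability to the Pólya point tree [19; 20, Theorem 1.5].

The second gives (T2). By the first, the blocks longer than $d$ have total length $(2m(m+1)/(d+2)+o(1))n$. Taking $d$ of order $\rho^{-1/2}$, we find that for fixed $\rho\in(0,1]$, whp
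$$\text{any set of at most }\rho M\text{ blocks has total length at most }C\sqrt\rho\,M.\tag{2}$$
This gives (T1).

We also need to know that long blocks come early. Fix a small $\rho$ and put $\Lambda=C\log(1/\rho)$, with $C$ large in terms of $m$. Call a block *regular* if its last point $k$ is at least $\rho M$ and its length is at most $\Lambda M/k$. Then whp
$$\text{all but at most }2\rho^2M\text{ blocks are regular.}\tag{3}$$

To see this, note that any bounded number of distinct points $k$ are asymptotically independently right endpoints, with probabilities $k/2M$. By Chebyshev's inequality, there are $(\rho^2/4+o(1))M$ right endpoints before $\rho M$, and hence at most that many blocks end there. If an irregular block ends at $k\ge\rho M$, then the $\lfloor\Lambda M/k\rfloor$ points up to $k$ include at most $m$ right endpoints. The number of right endpoints in this window is asymptotically binomial with mean at least $\Lambda/2-1$, so this has probability at most $\rho^2/4$. The windows have bounded length, and Chebyshev's inequality gives (3).

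By rounding $\rho$ to a power of 2, we may use (2) and (3) simultaneously for all $\rho$ in a range bounded away from zero.

### 4.2 At least three edges per vertex

**Property 7.** *For fixed $m\ge3$ there is $\rho_0>0$ such that, for every $\rho_1>0$, the following holds whp. Every set $A$ of blocks with total length $i=\rho M$, where $\rho_1\le\rho\le\rho_0$, has at least $i/4$ unique neighbours and satisfies*
$$|N(A)|\ge|A|+\frac{i}{\log(1/\rho)}.$$

*Proof.* Here $C$ depends only on $m$. We will choose a small $\beta\le1/26$, and then $\rho_0$ small in terms of $\beta$. Put $\ell=\log(1/\rho)$ and $a=|A|\le i/3$.

Let $I$ be the set of points of $A$. Let $J$ be the set of points outside $I$ that are matched into $I$, and put $j=|J|\le i$. Suppose that $b$ blocks meet $J$, of which $p$ meet it once and $y=b-p$ more than once. Then $|N(A)|\ge b$, and $A$ has at least $p$ unique neighbours.

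The set $I\cup J$ is matched within itself. For a fixed set of $2r$ points, this has probability
$$\prod_{t=0}^{r-1}\frac{2r-1-2t}{2M-1-2t}\le(r/M)^r,$$
which is at most $\rho^{(i+j)/2}$ when $2r=i+j$. We take union bounds over deterministic families of pairs $(I,J)$ that cover all possibilities when (2) and (3) hold. There are only polynomially many values of $(i,a,j,b,p)$, so a bound of $2^{-i}$ for each suffices.

We repeatedly use $\binom Lk\le e^i(L/i)^k$. Specifying the first points and the lengths of its blocks gives at most $C^i\rho^{-a}$ choices for $I$. Listing $J$ in increasing order, there are at most $4^i$ ways to split the list into groups by block and to mark the irregular groups.

*Unique neighbours.* We specify $J$ as follows.

- The $p$ single points have at most $C^i\rho^{-p}$ choices.
- The first two points $k<k'$ of a larger regular group satisfy $k'\ge\rho M/4$ and $k'-k\le C\ell M/k'$. There are at most $C\ell^2M$ such pairs. For each of the at most $2\rho i$ irregular groups, choose both points freely. Since $\rho^{-2\rho i}\le C^i$, the $y$ pairs together have at most $(C\ell^2)^i\rho^{-y}$ choices.
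- Each of the other $j-p-2y$ points is specified by its gap from the previous point. By (2), these gaps sum to at most $C\sqrt\rho M$. They have at most $C^i\rho^{-(j-p-2y)/2}$ choices.

The union bound is thus $(C\ell^2)^i\rho^{(i-2a-p)/2}$. For small $\rho_0$, this is at most $2^{-i}$ whenever $p\le i-2a-\beta i$. So whp every $A$ satisfies
$$p>i-2a-\beta i\ge i/4.\tag{4}$$

*Expansion.* Suppose that (4) holds and $b<a+i/\ell$, where $1/\ell\le\beta$. Then $0\le y<3a-i+2\beta i$, so
$$y\le2\beta i\qquad\text{and}\qquad3a\ge(1-2\beta)i.$$
The set $I$ contains at least $3a$ right endpoints and at least $(i-j)/2$ left endpoints. Hence $j\ge6a-i$, and
$$j-b\ge5a-(1+\beta)i\ge i/2.$$

Thus a few blocks must absorb many points. Specify $J$ by the first point of each of its $b$ groups and by the $j-b$ gaps within groups. These gaps lie in $y\le2\beta\rho M$ blocks, so by (2) they sum to at most $C\sqrt{\beta\rho}\,M$. The union bound is now
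$$C^i\rho^{(i+j)/2-a-b}(\beta/\rho)^{(j-b)/2}\le C^i\beta^{i/4}\rho^{(i-2a-b)/2}\le\big(C\sqrt e\,\beta^{1/4}\big)^i,$$
because $i-2a-b\ge-i/\ell$. For small $\beta$ this is at most $2^{-i}$. ∎

For upper bounds we use *leaf removal* [21]. It repeatedly deletes an isolated vertex, or a vertex of degree one together with its neighbour, until neither is possible.

**Property 8.** *If leaf removal empties $G-F$ for a set $F$ of $k$ vertices, then $\mathrm{cost}(G,\lambda)\le Cn^22^n\lambda^{k+1}$ for all $\lambda\ge1$ and $s\in[0,1]$.*

*Proof.* The vertices deleted as leaves or as isolated vertices form an independent set $L$. Apply Property 1(2) with $P=L$ and $Q=V\setminus L$. Each vertex now has a single site, so $X$ is reversible with weights $\lambda^{|x|}$. When $X$ reaches $L$, we have $B=U=L$.

From a state $x$, first remove the occupied vertices of $F$. Then follow the leaf removal. At each step, remove the deleted neighbour if it is occupied, and insert the vertex of $L$ if it is absent. This reaches $L$ in at most $n$ moves.

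Every removal outside $F$ is followed by an insertion, so each move has conductance at least $\lambda^{|x|-k}$. The effective resistance between $x$ and $L$ is therefore at most $n\lambda^{k-|x|}$. The expected time spent at $x$ before hitting $L$ is at most $\lambda^{|x|}$ times this resistance [22, Chapter 9]. Summing over $x$ gives $\mathbf E[T]\le n2^n\lambda^k$, and Property 2 applies. ∎

**Theorem 2.** *Fix $m\ge3$ and $s\in[0,1]$. There are $\delta>0$ and $\lambda_0$ such that whp, for all $\lambda\ge\lambda_0$, with or without oracle skipping,*
$$\lambda^{\delta n}\le\mathrm{cost}(G_m^n,\lambda)\le\lambda^{2n}.$$

*Proof.* By (2), if $\varepsilon$ is small, any set of between $\eta n$ and $\varepsilon n$ blocks has total length between $\eta M$ and $\rho_0M$. Property 7 then gives (T3), so $G_m^n$ is trapping. The lower bound follows from Theorem 1 and Property 2, after decreasing $\delta$. The upper bound is Property 8 with $F=V$ and $\lambda_0\ge3$. ∎

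### 4.3 Two edges per vertex

**Property 9.** *Fix $\eta\in(0,1)$ and delete the $\lfloor\eta^2n\rfloor$ oldest vertices of $G_2^n$. Whp, leaf removal deletes all but $o(n)$ of the remaining vertices.*

*Proof.* We use the edge messages of the Karp–Sipser analysis [21]. They are generated inductively by two rules:

- $u\to v$ is a *leaf* message if all messages $w\to u$ with $w\ne v$ are stem messages;
- $u\to v$ is a *stem* message if some message $w\to u$ with $w\ne v$ is a leaf message.

By induction, no message has both types.

If $u\to v$ is a leaf message, then leaf removal deletes $v$, and does so no later than $u$. Indeed, by induction, every other neighbour $w$ of $u$ is deleted no later than one of its own neighbours $z\ne u$. So $u$ is eventually deleted, but not as the neighbour of a leaf $w\neq v$. This forces $v$ to be deleted with it or before it.

Consequently, a vertex is deleted if all its incoming messages have a type: either one is a leaf message, or all its neighbours are deleted. Each type is certified by a finite neighbourhood. By local convergence, it suffices to show that almost surely every message directed towards the root of the limiting tree has a type.

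Give a vertex with mark $v/n$ the *position* $\sqrt{v/n}$. In the Pólya point tree for $m=2$, a non-root vertex at position $u$ has children as follows [19, 20].

- If it is younger than its parent, it has one older child and a strength $\Gamma\sim\mathrm{Gamma}(2,1)$. Otherwise it has two older children and $\Gamma\sim\mathrm{Gamma}(3,1)$.
- Older children have independent uniform positions in $[0,u]$. Younger children form a Poisson process of intensity $\Gamma/u$ on $[u,1]$.

Delete the positions below $\eta$. For a vertex at $u\in[\eta,1]$ that is younger than its parent, let $a_1(u)$ be the probability that it sends its parent a leaf message. Let $a_2(u)\ge a_1(u)$ be the probability that it does not send a stem message. Define $b_1\le b_2$ likewise for a vertex older than its parent. Put
$$p_i=1-\frac1u\int_\eta^ub_i,\qquad w_i=\Big(1+\frac1u\int_u^1a_i\Big)^{-1}.$$
The Laplace transform of the gamma distribution gives, for $\{i,j\}=\{1,2\}$,
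$$a_i=p_jw_j^2,\qquad b_i=p_j^2w_j^3.\tag{5}$$
All these functions are therefore smooth on $[\eta,1]$, with $1\ge p_1\ge p_2>0$ and $1\ge w_1\ge w_2>0$. We must show that the two indices agree.

Set $q=w_1w_2$, $t_i=p_iw_i$ and $x_i=(1-p_j)/w_i$, so that $w_i=t_i+qx_j$. With a dot denoting $u\,\frac{d}{du}$, equation (5) gives $\dot w_i=w_i(1-w_i+qt_j)$ and
$$\dot t_i=w_i(1-t_i)+qt_j(t_i-t_j),\qquad\dot x_i=t_i^2-x_i(2-w_i+qt_j).\tag{6}$$

Let $S=t_1+t_2$ and $\sigma=x_1+x_2$. Since $w_1+w_2\le1+q$,
$$S\le1+q(1-\sigma).\tag{7}$$
We have $\sigma(\eta)=0$ and, by (6), $\dot\sigma<S^2-\sigma$. By (7), this derivative is negative wherever $\sigma=1$. Hence $\sigma<1$ throughout $[\eta,1]$.

Let $d=t_1-t_2\ge0$ and $f=d-(x_1-x_2)$. Substituting $w_i=t_i+qx_j$ into (6) yields
$$\dot f=\big[1-2S+qS-(q+\tfrac12)\sigma\big]d+\mu(x_1-x_2),\qquad\mu=2-q+(q-\tfrac12)S.$$
Equivalently, $\dot f+\mu f=\kappa d$, where, by (7),
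$$\kappa=3-q-(\tfrac52-2q)S-(q+\tfrac12)\sigma\ \ge\ \tfrac12(1-\sigma)(1-3q+4q^2)>0.$$

So $f(u)\exp\big(\int_\eta^u\mu(z)\,dz/z\big)$ is nondecreasing, and strictly increasing wherever $d>0$. But $f(\eta)=d(\eta)\ge0$, while $f(1)=0$ because $w_1(1)=w_2(1)=1$. Thus $d$ vanishes identically. This forces $p_1=p_2$ and $w_1=w_2$, and (5) gives $a_1=a_2$ and $b_1=b_2$. ∎

**Theorem 3.** *For every fixed $\gamma>0$, whp, for all $\lambda\ge1$ and $s\in[0,1]$, with or without oracle skipping,*
$$\mathrm{cost}(G_2^n,\lambda)\le Cn^22^n\lambda^{\gamma n}.$$
*In particular, the lower bound of Theorem 2 fails for $m=2$, for every choice of $\delta$ and $\lambda_0$.*

*Proof.* Take $\eta\in(0,1)$ with $\eta^2\le\gamma/2$. Let $F$ consist of the $\lfloor\eta^2n\rfloor$ oldest vertices and the survivors in Property 9. Replaying the same deletions empties $G_2^n-F$, and whp $|F|+1\le\gamma n$. Property 8 gives the bound. For the last assertion, take $\gamma<\delta$ and $\lambda$ large. ∎

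## 5 Conclusions

On Barabási–Albert graphs, the exponent of a large fugacity in the cost of these samplers jumps from $o(n)$ to $\Theta(n)$ between $m=2$ and $m=3$. Skipping and swaps do not move this threshold, either separately or together.

We have not estimated $\lambda_0$, and the proof gives a very large value. The lower bound concerns the bounding chain of Definition 1 and does not determine the mixing time of the underlying dynamics. For $m=2$, Theorem 3 controls only the exponent of $\lambda$. We do not know whether the cost is then polynomial in $n$ at every fixed fugacity.
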